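# Actor-Critics Can Be Near-Optimal at Every Iterate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for actor-critic methods that explore with general function approximation control only average performance. They allow a very poor policy to be deployed at any point in training. We show that this can be avoided. Under realizability, Bellman completeness and Bellman eluder dimension $d$, we give an actor-critic algorithm whose $t$-th policy is Markov and $\tilde O(\sqrt{dH^4\log N/t})$-optimal, for all $t$ simultaneously. Here $H$ is the horizon and $N$ is the covering number of the critic class. Summing over $t$ improves the regret bound of Tan, Fan and Wei (2025): up to logarithms, their actor term $\sqrt{dH^5T\log|\mathcal A|}$ becomes $\sqrt{dH^4T}$ and their critic term is unchanged. Run at a fixed tolerance $\epsilon$, the algorithm moves from any initial policy to an $O(\epsilon)$-optimal one without ever falling more than $O(\epsilon)$ below its best earlier value. We also prove that randomized policies are necessary: no learner that deploys deterministic policies has a polynomial every-iterate guarantee under these assumptions.

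## 1 Introduction

A central motivation for policy optimization is that small policy updates protect performance during training (Kakade and Langford, 2002; Schulman et al., 2015). The classical analyses, however, reach a globally optimal policy only under coverage assumptions.

Optimistic methods remove those assumptions. In linear MDPs they achieve $\sqrt T$ regret (Sherman et al., 2024; Cassel and Rosenberg, 2024; Yang et al., 2025; Lin et al., 2026). With general function approximation, Q. Liu et al. (2023) obtained a sample complexity of order $\epsilon^{-3}$. Tan, Fan and Wei (2025, Theorem 2) then gave the regret bound

$$O\Big(\sqrt{dH^5T\log T\log|\mathcal A|}+dH^3\log T+\sqrt{\beta H^4T\,\mathsf{SEC}}\Big)\tag{1}$$

for their algorithm NORA, where $\beta$ is a log-covering number and $\mathsf{SEC}$ is the sequential extrapolation coefficient. These results concern an average or a randomly chosen iterate. NORA, for instance, returns to the uniform policy whenever its critic changes.

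J. Liu et al. (2024) introduced a stronger requirement, the *uniform last-iterate* guarantee. It asks that, with high probability, the suboptimality of every deployed policy be bounded by a decreasing function of time. This implies regret bounds and uniform-PAC bounds (Dann et al., 2017), and is not implied by them. They achieve it for multi-armed bandits, linear bandits and tabular MDPs. Uniform-PAC bounds are known under bounded eluder dimension (Wu et al., 2023), but they limit the number of bad episodes without saying when those episodes occur.

**An open problem.** To our knowledge, no algorithm, actor-critic or otherwise, is known to have an every-iterate guarantee in MDPs of low Bellman eluder dimension.

> *Can an actor-critic explore with general function approximation while keeping its $t$-th policy $\tilde O(1/\sqrt t)$-optimal for every $t$?*

| Algorithm | Episodes for accuracy $\epsilon$ | What is $\epsilon$-optimal |
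|---|---|---|
| GOLF (Jin et al., 2021; Xie et al., 2023) | $H^4\mathsf{SEC}\log N/\epsilon^2$ | average iterate |
| NORA (Tan et al., 2025) | $(dH^5\log\lvert\mathcal A\rvert+H^4\mathsf{SEC}\log N)/\epsilon^2$ | average iterate |
| J. Liu et al. (2024), tabular only | $\mathrm{poly}(\lvert\mathcal S\rvert,\lvert\mathcal A\rvert,H)/\epsilon^2$ | every later iterate |
| **BASIL, mirror ascent actor** | $(dH^4\log\lvert\mathcal A\rvert+H^4\mathsf{SEC}\log N)/\epsilon^2$ | every later iterate |
| **BASIL, conservative actor** | $(dH^4+H^4\mathsf{SEC}\log N)/\epsilon^2$ | every later iterate |

*Table 1. Logarithmic factors in $H$, $T$ and $1/\delta$ are omitted.*

### 1.1 This paper

We answer the question positively with BASIL (BAckward Sweeps with an Incumbent and Line search). Like NORA, it has an optimistic, off-policy critic that targets $Q^*$ and switches rarely. The new part is the actor. It changes one layer at a time, from the last to the first, so that any observed loss of value certifies an error of the critic.

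We first fix a tolerance and prove nearly monotone improvement to a near-optimal policy (Theorem 1). Halving the tolerance gives our main result, the every-iterate bound (Theorem 2). Finally, we show that no method with deterministic policies has such a bound (Theorem 3). Stochastic actors therefore have a statistical advantage over greedy methods such as GOLF, which cumulative regret does not reveal.

**Notation.** $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\iota=\log(4HT/\delta)$.

## 2 Problem setting

**Markov decision processes.** We consider an episodic MDP with states $\mathcal S$, a finite set $\mathcal A$ of at least two actions, horizon $H$ and initial state $s_1$. The transitions $P_h$ and rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ are unknown. Policies are Markov and may be stochastic, and we call $\pi_h$ the *rule* of $\pi$ at layer $h$. Write $x_h=(s_h,a_h)$ and

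$$J(\pi)=\mathbb E_\pi\sum_{h=1}^H r_h(x_h),\qquad \Delta(\pi)=V_1^*(s_1)-J(\pi).$$

In each episode $t\le T$, the learner deploys a policy $\pi^{(t)}$ and observes one trajectory with its rewards. Its regret is $\mathrm{Reg}(T)=\sum_t\Delta(\pi^{(t)})$.

**RL with function approximation.** The critic class is $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where each $\mathcal F_h$ consists of functions $\mathcal S\times\mathcal A\to[0,H]$. For $f\in\mathcal F$, set $f_{H+1}=0$, let $\pi^f$ be a greedy policy, and define

$$V_h^f(s)=\max_af_h(s,a),\qquad \mathcal T_hf_{h+1}=r_h+P_hV_{h+1}^f,\qquad \rho_h^f=f_h-\mathcal T_hf_{h+1}.$$

**Assumption 1 (Realizability).** $Q^*\in\mathcal F$.

**Assumption 2 (Generalized completeness).** The learner has classes $\mathcal G_h$ of $[0,H]$-valued functions with $\mathcal T_hf_{h+1}\in\mathcal G_h$ for all $f\in\mathcal F$ and all $h$.

This is the form used by Jin et al. (2021). NORA fits its backups within $\mathcal F$, which corresponds to $\mathcal G=\mathcal F$. Let $N$ be the largest sup-norm covering number of the classes $\mathcal F_h\cup\mathcal G_h$ at scale $1/T$. Set $\beta=c\log(4HTN/\delta)$ for a large absolute constant $c$.

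**Measures of complexity.** Call a sequence of state-action pairs $z_1,\dots,z_n$ *$\alpha$-independent at layer $h$* if, for each $i$, some $f\in\mathcal F$ satisfies

$$|\rho_h^f(z_i)|>\alpha\quad\text{and}\quad\sum_{j<i}\rho_h^f(z_j)^2\le\alpha^2.$$

**Assumption 3 (Bounded $D_\Delta$-type Bellman eluder dimension).** For every $h$ and every $\alpha\ge1/\sqrt T$, all such sequences have length at most $d$, where $d\ge1$.

The coefficient of Xie et al. (2023), normalized as in Tan et al. (2025), is

$$\mathsf{SEC}=\max_h\ \sup\ \sum_{t=1}^T\frac{\big(\mathbb E_{\pi^t}\rho_h^{f^t}\big)^2}{H^2\vee\sum_{i<t}\mathbb E_{\pi^i}\big[(\rho_h^{f^t})^2\big]}.$$

The supremum is over all sequences of critics $f^t\in\mathcal F$ and policies $\pi^t$. We write $\mathsf S=\min\{\mathsf{SEC},\,d\iota\}$.

## 3 Safe actor-critics – A fixed tolerance

### 3.1 Challenges and algorithm design

Define the actor's tracking error and the critic's signed Bellman error by

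$$\mathrm{Gap}(f,\pi)=\sum_h\mathbb E_\pi\big[V_h^f(s_h)-f_h(x_h)\big],\qquad \mathrm{Err}(f,\pi)=\sum_h\mathbb E_\pi\big[\rho_h^f(x_h)\big].$$

Their $h$-th terms add up to $\mathbb E_\pi[V_h^f(s_h)-r_h(x_h)-V_{h+1}^f(s_{h+1})]$. Telescoping gives

$$V_1^f(s_1)-J(\pi)=\mathrm{Gap}(f,\pi)+\mathrm{Err}(f,\pi).\tag{2}$$

In particular, $\Delta(\pi)=\mathrm{Gap}(Q^*,\pi)$ is the expectation of a nonnegative function of the trajectory.

There are three obstacles to keeping every iterate good.

1. The class $\mathcal F$ need not contain $Q^\pi$, so the critic gives no lower confidence bound for a policy that has not been tried.
2. Mixing a trusted policy with $\pi^f$ at every layer can lead to states where the trusted policy behaves badly. The resulting loss then says nothing about $f$.
3. Small losses can accumulate over the many critics that exploration requires.

**A way forward.** We deploy a new policy only when it is one small step from a policy whose return we have just measured. We update layers in backward order, which keeps $\mathrm{Gap}$ from growing appreciably. By (2), a drop in value must then come from $\mathrm{Err}$, so the actor can wait where it is until the critic is refuted. It then starts again from the best policy seen so far, the *incumbent*.

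**The critic.** After episode $t$, let

$$\mathcal L_h^t(g,f_{h+1})=\sum_{i\le t}\big(g(x_h^{(i)})-r_h(x_h^{(i)})-V_{h+1}^f(s_{h+1}^{(i)})\big)^2,$$

$$X_h^t(f)=\mathcal L_h^t(f_h,f_{h+1})-\inf_{g\in\mathcal G_h}\mathcal L_h^t(g,f_{h+1}).$$

The first critic $f^{(1)}$ maximizes $V_1^f(s_1)$ over $\mathcal F$. If $\max_hX_h^t(f^{(t)})\le11H^2\beta$, we keep $f^{(t+1)}=f^{(t)}$. Otherwise the critic *switches* to

$$f^{(t+1)}\in\arg\max\big\{V_1^f(s_1):f\in\mathcal F,\ \max_hX_h^t(f)\le H^2\beta\big\}.$$

As usual, we assume that these maxima are attained. This rule runs after every episode, whatever the actor is doing. It is the GOLF critic with the switching test of Xiong et al. (2023). NORA instead takes the pointwise supremum of the confidence set. We avoid this because the supremum need not belong to the set.

**The actor.** Fix a policy $\sigma_0$, a critic $f$ and a tolerance $\epsilon\in(0,H]$. A *sweep* visits the layers $h=H,\dots,1$. At layer $h$, it replaces the current rule $p$ by each rule of a list in turn, and it keeps the last one. Recording the whole policy after each replacement gives $\sigma_1,\dots,\sigma_m$. Either of the following lists may be used.

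- **Mirror ascent.** Let $\gamma=\epsilon/(2H)$ and $L=\log(|\mathcal A|/\gamma)$. Begin with $p_0=(1-\gamma)p+\gamma\,\mathrm{Unif}(\mathcal A)$ and $\lambda=0$. While $\lambda<2HL/\epsilon$, take the step
$$p_{\lambda+\eta}(a|s)\propto p_\lambda(a|s)\exp(\eta f_h(s,a)),\qquad\eta=\max\{1/H,\ \lambda/L\},$$
and add $\eta$ to $\lambda$.
- **Conservative.** Use $(1-\alpha)p+\alpha\pi_h^f$ for $\alpha=2^{-j},2^{-j+1},\dots,1$, where $j=\lceil\log_2(H/\epsilon)\rceil$.

Set $\ell=\log(|\mathcal A|T)$ for mirror ascent and $\ell=1$ for the conservative list. The routine $\mathrm{Eval}(\pi)$ deploys $\pi$ for $n=\lceil H^2\iota/(2\epsilon^2)\rceil$ episodes and returns the mean return.

**Algorithm 1: $\mathrm{BASIL}(\pi_0,\epsilon)$**

1. Set $\bar\pi\gets\pi_0$ and $\bar v\gets\mathrm{Eval}(\pi_0)$.
2. Let $f$ be the current critic, and let $\sigma_1,\dots,\sigma_m$ be the sweep from $\sigma_0=\bar\pi$ with critic $f$.
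3. For $i=1,\dots,m$:
   - Set $\sigma\gets\sigma_i$ and $v\gets\mathrm{Eval}(\sigma)$.
   - If $v>\bar v$, set $(\bar\pi,\bar v)\gets(\sigma,v)$.
   - If $v<\bar v-5\epsilon$, the sweep *stalls*: go to line 4.
4. If $V_1^f(s_1)\le\bar v+5\epsilon$, return $\bar\pi$.
5. While the critic has not switched since line 2, deploy $\sigma$ and $\bar\pi$ in alternate episodes. The condition is checked before each episode.
6. Go to line 2.

### 3.2 Improvement guarantee for BASIL

**Theorem 1 (Safe improvement).** *Under Assumptions 1–3, there is a quantity*

$$\Gamma=O\big(H^4\beta\,\mathsf S+dH^4\ell\,\iota^3\big)$$

*such that the following holds with probability at least $1-\delta$. Every call of $\mathrm{BASIL}(\pi_0,\epsilon)$ with $\epsilon\in[H/\sqrt{8T},H]$ made during the $T$ episodes has these properties.*

*(a) It uses at most $\Gamma/\epsilon^2$ episodes, so it returns unless the budget $T$ runs out first.*

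*(b) The returned policy satisfies $\Delta(\bar\pi)\le6\epsilon$.*

*(c) Every deployed policy satisfies $\Delta(\pi^{(t)})\le3\Delta(\pi_0)+22\epsilon$.*

*(d) With conservative sweeps, $J(\pi^{(t)})\ge J(\pi^{(t')})-14\epsilon$ for all episodes $t'\le t$ of the call.*

*Proof sketch.* By Lemma 1, the critic is optimistic, switches $\tilde O(dH)$ times, and has $\sum_t\mathrm{Err}(f^{(t)},\pi^{(t)})^2=O(H^4\beta\mathsf S)$. By Lemma 2 and (2), one of the two policies in line 5 has $|\mathrm{Err}|>\epsilon$. Line 5 therefore takes $O(H^4\beta\mathsf S/\epsilon^2)$ episodes, plus at most one per sweep. Each of the $\tilde O(dH)$ sweeps evaluates $\tilde O(H\ell)$ policies for $\tilde O(H^2/\epsilon^2)$ episodes each. Safety holds because each new policy is one small step from a policy that passed the test in line 3. Appendix A gives the full proof.

Parts (a), (b) and (d) give nearly monotone improvement together with global near-optimality, with no coverage assumption. For example, a policy trained offline can be fine-tuned online without losing more than $14\epsilon$ of its value in any episode.

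## 4 Safe actor-critics – Every iterate

**Algorithm 2: BASIL with halving.** Start from any policy. For $j=1,2,\dots$, call Algorithm 1 with tolerance $\epsilon_j=H2^{1-j}$ and with the output of the previous call as its initial policy. The critic and its data persist across calls. Stop after $T$ episodes.

### 4.1 Every-iterate bound for BASIL

**Theorem 2 (Main result).** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 2 satisfies*

$$\Delta(\pi^{(t)})\le67\sqrt{\Gamma/t}=O\Bigg(\sqrt{\frac{\beta H^4\,\mathsf S}{t}}+\sqrt{\frac{dH^4\ell\,\iota^3}{t}}\Bigg)\qquad\text{for every }t\le T.$$

*In particular,*

$$\mathrm{Reg}(T)=O\Big(\sqrt{\beta H^4T\,\mathsf{SEC}}+\sqrt{dH^4T\ell\,\iota^3}\Big).\tag{3}$$

*Proof.* Work on the event of Theorem 1. Call $j\ge2$ begins only after call $j-1$ has completed an evaluation. This forces $H^2/(2\epsilon_{j-1}^2)\le T$, so $\epsilon_j\ge H/\sqrt{8T}$. Hence Theorem 1 applies to every call.

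The initial policy of call $j$ has $\Delta\le12\epsilon_j$. This is trivial for $j=1$ and follows from (b) otherwise. If episode $t$ belongs to call $j$, then (c) and (a) give

$$\Delta(\pi^{(t)})\le58\epsilon_j,\qquad t\le\sum_{i\le j}\frac{\Gamma}{\epsilon_i^2}\le\frac{4\Gamma}{3\epsilon_j^2}.$$

Eliminating $\epsilon_j$ proves the first claim, and summing over $t$ proves (3). ∎

**Quality of the bound.** The critic term in (3) is the one in (1). Up to logarithms, the actor term is smaller by a factor of $\sqrt H$ with mirror ascent and by $\sqrt{H\log|\mathcal A|}$ with conservative sweeps. There is no additive $dH^3\log T$ term. Unlike NORA, the algorithm does not need to know $d$.

The main gain is in the form of the guarantee. After $\tilde O(dH^4(\log N+\ell)/\epsilon^2)$ episodes, *every* deployed policy is $\epsilon$-optimal. The exponent of $t$ cannot be improved, since a faster rate would contradict the $\Omega(\sqrt T)$ regret lower bound for bandits.

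**Comparison with prior work.** We claim no improvement over value-based methods in cumulative regret, since GOLF already attains the first term of (3). Under stronger closure assumptions, Agarwal et al. (2023) and Zhao et al. (2024) save a further factor of $\sqrt H$ in the leading term. None of these bounds controls individual iterates.

### 4.2 Further comments on the design of BASIL

Several ingredients are borrowed. The conservative step is due to Kakade and Langford (2002), and backward layerwise updates to Bagnell et al. (2003). The stopping test is a policy certificate in the sense of Dann et al. (2019).

The closest construction is StepMix (Li et al., 2023). In tabular MDPs, it splices a baseline policy with an optimistic one and randomizes at a single layer. It selects the splice using lower confidence bounds on policies that have not been deployed, which our assumptions do not provide. BASIL replaces them with on-policy measurements, and turns a failed safety test into evidence against the critic.

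## 5 The actor has to randomize

A *deterministic-policy learner* may use internal randomness, but each $\pi^{(t)}$ it deploys is deterministic. This covers every method that deploys a deterministic greedy policy for a fitted, optimistic or sampled critic.

**Theorem 3 (Lower bound).** *Fix $\kappa\in(0,1]$ and an integer $k\ge4$. There are a budget $T$, a class $\mathcal F=\mathcal G$ and a family of MDPs with $H=2$ that satisfy Assumptions 1–3, with*

$$d=O(k\log k),\qquad\log N=O(k),\qquad\log|\mathcal A|=O(k),\qquad\log T=O(k/\kappa),$$

*such that the following holds. For every deterministic-policy learner, there is an MDP in the family on which, with probability at least $3/8$,*

$$\max_{t\le T}\ t^\kappa\Delta(\pi^{(t)})\ge2^{\kappa(k-3)-1}.$$

Thus no such learner can guarantee $\Delta(\pi^{(t)})\le\mathrm{poly}(d,H,\log N,\log|\mathcal A|,\log T)\,t^{-\kappa}$ for all $t\le T$ with probability $2/3$. On the same family, Theorem 2 gives $\mathrm{poly}(k/\kappa)/\sqrt t$.

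*Proof sketch.* One first action, which cannot be found early, leads to a hidden state. There, a risky action is either slightly better than the safe ones or much worse. A deterministic policy can test it only by committing to it fully. The learner must therefore risk a large loss late in training or accept a small loss forever. Appendix B gives the full proof.

## 6 Conclusions and future work

We have strengthened the average-iterate guarantee for actor-critics with general function approximation to a guarantee for every iterate, with a smaller actor term. We have also shown that randomized policies are necessary for this.

Three questions remain. Our critic, like NORA's, is not computationally efficient in general. We do not know whether $\mathsf{SEC}$ alone permits a $t^{-1/2}$ every-iterate rate with Markov policies. We also do not know the optimal power of $H$ for this guarantee.

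## A Proofs for Theorem 1

### A.1 Guarantees for the critic

The arguments in this subsection follow Jin et al. (2021), Xie et al. (2023) and Xiong et al. (2023). We give them in full because our policies are not greedy.

**Lemma 1 (Critic).** *However the policies are chosen from the past, with probability at least $1-\delta/2$:*

*(i) $V_1^{f^{(t)}}(s_1)\ge V_1^*(s_1)$ for all $t$;*

*(ii) the critic switches at most $K=O(dH\iota)$ times;*

*(iii) $\sum_{t\le T}\mathrm{Err}(f^{(t)},\pi^{(t)})^2\le B=O(H^4\beta\mathsf S)$.*

*Proof.* Put $b=H^2\beta$ and $D_h^t(f)=\sum_{i\le t}\rho_h^f(x_h^{(i)})^2$. Work on the event of Lemma 4. By that lemma and Assumption 2,

$$0\le\mathcal L_h^t(\mathcal T_hf_{h+1},f_{h+1})-\inf_{g\in\mathcal G_h}\mathcal L_h^t(g,f_{h+1})\le b.$$

Hence $X_h^t(Q^*)\le b$. So $Q^*$ is feasible at every selection, which proves (i). Applying Lemma 4 with $g=f_h$ also gives

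$$\tfrac12D_h^t(f)-b\le X_h^t(f)\le\tfrac32D_h^t(f)+2b.\tag{4}$$

Write $\rho_h^t=\rho_h^{f^{(t)}}$. The switching rule ensures $X_h^{t-1}(f^{(t)})\le11b$. By (4) and Lemma 4,

$$\sum_{i<t}\rho_h^t(x_h^{(i)})^2\le24b,\qquad\sum_{i<t}\mathbb E_{\pi^{(i)}}\big[(\rho_h^t)^2\big]\le49b.\tag{5}$$

Lemma 6 and the first bound in (5) yield

$$\sum_t\rho_h^t(x_h^{(t)})^2=O(db\iota)\qquad\text{for each }h.\tag{6}$$

By (4), a newly selected critic has $D_h\le4b$ at every layer. When it is replaced, it has $D_h>6b$ at some layer. Each replaced critic therefore contributes more than $2b$ to one of the $H$ sums in (6). This proves (ii).

The definition of $\mathsf{SEC}$ and the second bound in (5) give

$$\sum_t\big(\mathbb E_{\pi^{(t)}}\rho_h^t\big)^2\le49b\,\mathsf{SEC}.$$

By Jensen's inequality, Lemma 5 with failure probability $\delta/(4H)$, and (6), the same sum is also $O(db\iota)$. Finally, $\mathrm{Err}(f^{(t)},\pi^{(t)})^2\le H\sum_h(\mathbb E_{\pi^{(t)}}\rho_h^t)^2$, which proves (iii). The total failure probability is at most $\delta/4+\delta/4$. ∎

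### A.2 Bounding the tracking error along a sweep

**Lemma 2 (Sweeps).** *Both kinds of sweep satisfy:*

*(i) $\Delta(\sigma_i)\le3\Delta(\sigma_{i-1})+\epsilon$ for $1\le i\le m$;*

*(ii) $\mathrm{Gap}(f,\sigma_i)\le\mathrm{Gap}(f,\sigma_j)+\epsilon$ for $0\le j\le i\le m$, and $\mathrm{Gap}(f,\sigma_m)\le\epsilon$;*

*(iii) $m=O(H\ell\iota)$ if $\epsilon\ge H/\sqrt{8T}$.*

*Proof.* The *local gap* of a layer-$h$ rule $q$ at a state $s$ is $V_h^f(s)-\sum_aq(a|s)f_h(s,a)\in[0,H]$. We first show that the list replacing a rule $p$ has three properties at every state.

- **(P1)** Its first rule mixes $p$ with another rule of weight at most $\epsilon/H$, and raises the local gap by at most $\epsilon/2$.
- **(P2)** Each later rule is at most $3$ times its predecessor, action by action, and has no larger local gap.
- **(P3)** Its last rule has local gap at most $\epsilon/(2H)$.

For the conservative list, the local gap is $1-\alpha$ times that of $p$. Doubling $\alpha$ at most doubles each probability. So (P1)–(P3) hold, and the list has $O(\iota)$ rules when $\epsilon\ge H/\sqrt{8T}$.

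For mirror ascent, (P1) follows from the choice of $\gamma$. Fix $s$, let $g(\lambda)$ be the local gap of $p_\lambda$, and let

$$Z(\lambda)=\sum_ap_0(a|s)\exp\big(-\lambda(V_h^f(s)-f_h(s,a))\big).$$

Then $Z(0)=1$, $Z(\lambda)\ge\gamma/|\mathcal A|$ and $g=-(\log Z)'$. Since $\log Z$ is convex, $g$ is nonincreasing. Therefore

$$\lambda g(\lambda)\le-\log Z(\lambda)\le L,$$

which gives (P3). The step size satisfies $\eta g(\lambda)\le1$, so

$$\frac{p_{\lambda+\eta}(a|s)}{p_\lambda(a|s)}\le\frac{Z(\lambda)}{Z(\lambda+\eta)}\le\exp(\eta g(\lambda))<3.$$

This gives (P2). After $\lceil L\rceil$ steps we have $\lambda\ge L/H$, and each further step multiplies $\lambda$ by $1+1/L$. As $L\ge1$, the list has $O(L\log(2H^2/\epsilon))$ rules. This is $O(\ell\iota)$ when $\epsilon\ge H/\sqrt{8T}$, which completes (iii).

For (i), note that $\sigma_i$ and $\sigma_{i-1}$ differ at one layer only. The value $J\in[0,H]$ is affine in the rule at any single layer, so a step of type (P1) changes $J$ by at most $\epsilon$. After a step of type (P2), the trajectory law of $\sigma_i$ has density at most $3$ with respect to that of $\sigma_{i-1}$. Since $\Delta$ is the expectation of a fixed nonnegative function of the trajectory, $\Delta(\sigma_i)\le3\Delta(\sigma_{i-1})$.

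For (ii), suppose $\sigma_i$ is recorded at layer $h$, and let $j<i$. Both $\sigma_i$ and $\sigma_j$ agree with $\sigma_0$ on layers $1,\dots,h-1$. These layers contribute equally to the two gaps, and $s_h$ has the same law under both policies.

At layer $h$, the rule of $\sigma_j$ is either $p$ or an earlier member of the list. By (P1) and (P2), the contribution of $\sigma_i$ exceeds that of $\sigma_j$ by at most $\epsilon/2$. By (P3), the later layers contribute at most $\epsilon/2$ for $\sigma_i$, whichever states are reached. They contribute at least $0$ for $\sigma_j$. This proves the first inequality. The second follows from (P3) applied at every layer. ∎

### A.3 Completing the proof

Each evaluation starts at a stopping time, with a policy determined by the past. Its returns are conditionally i.i.d. in $[0,H]$. By Hoeffding's inequality, it errs by more than $\epsilon$ with probability at most $2e^{-\iota}\le\delta/(2T)$. There are at most $T$ evaluations. So with probability at least $1-\delta$, Lemma 1 holds and every completed evaluation is accurate to within its tolerance. We work on this event and fix one call.

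**Part (b).** By Lemma 1(i) and line 4,

$$V_1^*(s_1)\le V_1^f(s_1)\le\bar v+5\epsilon\le J(\bar\pi)+6\epsilon.$$

**Part (a).** We claim that whenever line 5 is reached,

$$\max\{|\mathrm{Err}(f,\sigma)|,\ |\mathrm{Err}(f,\bar\pi)|\}>\epsilon.\tag{7}$$

Suppose the sweep stalled at $\sigma=\sigma_i$. Then $\bar\pi=\sigma_j$ for some $0\le j<i$, and $J(\bar\pi)-J(\sigma)>3\epsilon$. By (2) and Lemma 2(ii),

$$3\epsilon<J(\bar\pi)-J(\sigma)\le\epsilon+\mathrm{Err}(f,\sigma)-\mathrm{Err}(f,\bar\pi),$$

which gives (7).

Suppose it did not stall. Then $\sigma=\sigma_m$, and since line 4 did not return,

$$J(\sigma)\le\bar v+\epsilon<V_1^f(s_1)-4\epsilon.$$

Now (2) and Lemma 2(ii) give $\mathrm{Err}(f,\sigma)>3\epsilon$, so (7) holds again.

Every pass that reaches line 6 contains a switch, so there are at most $K+1$ passes. In each episode of line 5 we have $f^{(t)}=f$. By (7), an execution of line 5 lasting $w$ episodes has at least $(w-1)/2$ episodes with $|\mathrm{Err}(f^{(t)},\pi^{(t)})|>\epsilon$. By Lemma 1(iii), there are at most $B/\epsilon^2$ such episodes in all. The length of the call is therefore at most

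$$n\big(1+(K+1)m\big)+\frac{2B}{\epsilon^2}+K+1=O\Big(\frac{dH^4\ell\iota^3+H^4\beta\mathsf S}{\epsilon^2}\Big).$$

**Part (c).** Consider the moment just before $\sigma_i$ is evaluated. Let $M$ be the largest true value among the policies deployed so far in the call. All of them have been evaluated, so $\bar v\ge M-\epsilon$. The policy $\sigma_{i-1}$ either is the incumbent or has just passed the test in line 3. Its estimate is thus at least $\bar v-5\epsilon$, and

$$J(\sigma_{i-1})\ge M-7\epsilon.\tag{8}$$

Since $M\ge J(\pi_0)$, Lemma 2(i) gives

$$\Delta(\sigma_i)\le3(\Delta(\pi_0)+7\epsilon)+\epsilon.$$

Line 1 deploys $\pi_0$, and line 5 deploys only policies that were already evaluated. This proves (c).

**Part (d).** Keep the same notation. If $\sigma_i$ uses the first rule of its list, then (P1) and (8) give $J(\sigma_i)\ge M-8\epsilon$.

Otherwise $\sigma_{i-1}$ and $\sigma_i$ use weights $\alpha$ and $2\alpha$ at the same layer. The policy $\sigma'$ with weight $0$ has already been deployed in this call, so $J(\sigma')\le M$. Since $J$ is affine in the weight,

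$$J(\sigma_i)=2J(\sigma_{i-1})-J(\sigma')\ge2(M-7\epsilon)-M=M-14\epsilon.$$

In line 5, $\sigma$ is the most recently evaluated policy, so it remains within $14\epsilon$ of the best value so far. The incumbent has the largest estimate, so it is within $2\epsilon$ of that value. ∎

## B Proofs for Theorem 3

### B.1 The construction

Let $\mathcal A=\{-1,1\}^k$, with Hamming distance $\mathrm{dist}$, and fix a *risky* action $a_\circ$. Set

$$n_0=2^{k-3},\qquad\zeta=\frac1{k2^k},\qquad T=\lceil n_0\zeta^{-1/\kappa}\rceil.$$

The only state at layer 1 is $s_1$, and the states at layer 2 are $s_+$, $s_-$ and $s_\circ$. For $u\in\mathcal A$ and $y\in\{0,1\}$, define the MDP $\mathcal M_{u,y}$ as follows.

- Rewards at layer 1 are zero. Action $u$ leads to $s_\circ$. Any other action $a$ leads to $s_+$ with probability $\frac12-\zeta\,\mathrm{dist}(a,u)$, and to $s_-$ otherwise.
- The layer-2 reward function $R_y$ equals $1$ at $s_+$ and $0$ at $s_-$. At $s_\circ$, the risky action pays $y(\frac12+\zeta)$ and every other action pays $\frac12$.

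Let

$$q_{u,y}(a)=\tfrac12-\zeta\,\mathrm{dist}(a,u)+y\zeta\,\mathbb 1\{a=u\}.$$

Take $\mathcal F_1=\{q_{u,y}:u\in\mathcal A,\ y\in\{0,1\}\}$ and $\mathcal F_2=\{R_0,R_1\}$. In $\mathcal M_{u,y}$ we have $\mathcal T_20=R_y$ and $\mathcal T_1R_{y'}=q_{u,y'}$ for both values of $y'$. So Assumptions 1 and 2 hold with $\mathcal G=\mathcal F$, and $N\le2^{k+1}$.

**Lemma 3.** *Each $\mathcal M_{u,y}$ satisfies Assumption 3 with $d=O(k\log k)$, at every scale.*

*Proof.* An independent sequence has no repeated point. Residuals at layer 2 are supported on the single pair $(s_\circ,a_\circ)$, so sequences there have length at most one.

A residual at layer 1 has the form $\rho=q_{v,y''}-q_{u,y'}$. Put $\theta=(v-u)/2$, so that $\|\theta\|^2\le k$. For $a\ne u$,

$$\rho(a)=\zeta\big(\langle a,\theta\rangle+y''\,\mathbb 1\{a=v\}\big).$$

The inner product is an integer, and it is at least $1$ when $a=v\ne u$. Hence

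$$\zeta|\langle a,\theta\rangle|\le|\rho(a)|\le2\zeta|\langle a,\theta\rangle|\qquad(a\ne u).$$

Delete $u$ from an independent sequence. The remaining points $a_1,\dots,a_w$ have witnesses $\theta_i$ with

$$\sum_{j<i}\langle a_j,\theta_i\rangle^2<4\langle a_i,\theta_i\rangle^2\quad\text{and}\quad\langle a_i,\theta_i\rangle^2\ge1.$$

Let $\Sigma_i=I/k+\sum_{j<i}a_ja_j^\top$. Then $\theta_i^\top\Sigma_i\theta_i\le5\langle a_i,\theta_i\rangle^2$, so Cauchy–Schwarz gives $a_i^\top\Sigma_i^{-1}a_i\ge1/5$. By the matrix determinant lemma and the AM–GM inequality,

$$(6/5)^w\le\frac{\det\Sigma_{w+1}}{\det\Sigma_1}\le(1+kw)^k.$$

Thus $w=O(k\log k)$. ∎

### B.2 The indistinguishability argument

Let $\mathcal M_\emptyset$ be the MDP in which every first action leads to $s_+$ or $s_-$ with equal probability. By averaging, some $u$ is played at layer 1 during the first $n_0$ episodes of $\mathcal M_\emptyset$ with probability at most $n_0/2^k=1/8$. Fix this $u$.

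Until $u$ is played at layer 1, the runs in $\mathcal M_\emptyset$ and $\mathcal M_{u,y}$ can be coupled so that they separate with probability at most $k\zeta=2^{-k}$ per episode. So in $\mathcal M_{u,y}$, the action $u$ is played there during the first $n_0$ episodes with probability at most $1/4$.

Let $\tau$ be the first episode whose policy chooses $u$ at $s_1$ and $a_\circ$ at $s_\circ$, with $\tau=\infty$ if there is none. The policies are deterministic, so the risky reward is not observed before episode $\tau$. Hence $\tau$ has the same law for $y=0$ and $y=1$, and $\Pr(\tau\le n_0)\le1/4$. One of two cases must hold.

- **$\Pr(n_0<\tau\le T)\ge3/8$.** In $\mathcal M_{u,0}$ we have $\Delta(\pi^{(\tau)})=1/2$. On this event, $\tau^\kappa\Delta(\pi^{(\tau)})\ge n_0^\kappa/2$.
- **$\Pr(\tau>T)\ge3/8$.** In $\mathcal M_{u,1}$, on this event, $\Delta(\pi^{(T)})\ge\zeta$. So $T^\kappa\Delta(\pi^{(T)})\ge n_0^\kappa$.

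Either case proves the theorem. ∎

## C Concentration of the empirical loss

**Lemma 4.** *For $g\in\mathcal F_h\cup\mathcal G_h$ and $f\in\mathcal F$, put $w=g-\mathcal T_hf_{h+1}$ and*

$$Y=\mathcal L_h^t(g,f_{h+1})-\mathcal L_h^t(\mathcal T_hf_{h+1},f_{h+1}),\qquad D=\sum_{i\le t}w(x_h^{(i)})^2,\qquad\bar D=\sum_{i\le t}\mathbb E_{\pi^{(i)}}\big[w(x_h)^2\big].$$

*With probability at least $1-\delta/4$, for all $t\le T$ and all $h$, $g$ and $f$,*

$$|Y-D|\le D/2+H^2\beta,\qquad\bar D\le2D+H^2\beta.$$

*Proof.* First fix $g$ and $f_{h+1}$ in $1/T$-covers whose members take values in $[0,H]$. Then

$$Y-D=\sum_{i\le t}2w(x_h^{(i)})\,\xi_i,\qquad\xi_i=P_hV_{h+1}^f(x_h^{(i)})-V_{h+1}^f(s_{h+1}^{(i)}).$$

Given the past and $x_h^{(i)}$, the variable $\xi_i$ is centered and lies in an interval of length $H$. By Hoeffding's lemma, $\exp\big((\pm(Y-D)-D/2)/H^2\big)$ is a supermartingale in $t$ for each choice of sign. Ville's inequality gives

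$$|Y-D|\le D/2+H^2\log(2/\delta')\quad\text{for all }t$$

with probability at least $1-\delta'$. Since $|w|\le2H$, Lemma 5 gives $\bar D\le2D+8H^2\log(1/\delta')$ for all $t$ with the same probability.

Take $\delta'=\delta/(8HN^2)$ and a union bound. Replacing arbitrary functions by their nearest cover members changes each summand of $Y$, $D$ and $\bar D$ by $O(H/T)$. The total change is $O(H)$, which $H^2\beta$ absorbs. ∎

## D Miscellaneous lemmas

**Lemma 5.** *Let $Z_i\in[0,R]$ be adapted, with conditional means $\mu_i$ given the past. With probability at least $1-\delta'$, for all $t$,*

$$\sum_{i\le t}\mu_i\le2\sum_{i\le t}Z_i+2R\log(1/\delta').$$

*Proof.* Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le t}(\mu_i/2-Z_i)/R\big)$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma 6 (after Russo and Van Roy, 2013).** *Let $\rho_1,\dots,\rho_T$ be layer-$h$ Bellman residuals of members of $\mathcal F$. Suppose $\sum_{i<t}\rho_t(z_i)^2\le R$ for all $t$. Then*

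$$\sum_t\rho_t(z_t)^2\le1+dH^2+dR\log(H^2T).$$

*Proof.* Fix $\alpha\ge1/\sqrt T$ and prepare $\lfloor R/\alpha^2\rfloor+1$ empty lists. Go through the indices with $|\rho_t(z_t)|>\alpha$ in order. By the hypothesis, the sum of $\rho_t^2$ over some list is at most $\alpha^2$. Append $z_t$ to that list.

Each list is $\alpha$-independent, so there are at most $d(R/\alpha^2+1)$ such indices. Assumption 2 gives $|\rho_t|\le H$, and hence

$$\sum_t\rho_t(z_t)^2=\int_0^{H^2}\#\{t:\rho_t(z_t)^2>u\}\,du\le1+\int_{1/T}^{H^2}d\Big(\frac Ru+1\Big)du.\qquad∎$$
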